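\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\Large Excess Risk in Multiclass Classification:\\
A Short Proof of the Active-Face Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excess risk of a plug-in multiclass Bayes rule is locally quadratic in the
parameter error, with a coefficient obtained by integrating over the active
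faces of the decision boundary. Setoudehtazangi and McLachlan proved this
expansion and based on it their theory of informative label missingness. We
give a shorter proof. The loss is split according to the Bayes class and the
plug-in class, and each part is evaluated by one substitution and bounded
convergence. The perturbed boundary is never constructed. Junctions of three
or more classes need no estimate, because they form a null set in the limiting
integral. The argument gives the full theorem, including unbounded supports,
under weaker assumptions: one continuous derivative suffices, transversality
is relaxed, and the regular-exhaustion and boundary-integrability conditions
are dropped. Under the remaining local assumptions, the tail condition is
necessary as well as sufficient.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A classifier fitted to a training sample differs from the Bayes rule, and the
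resulting increase in error rate is a natural measure of the value of the
sample. For two classes, large-sample expansions of this increase were
obtained by \citet{efron} and \citet{oneill}. \citet{ahfock} used such an
expansion to show that a partially classified Gaussian sample can yield a
better rule than a completely classified one, provided that the absence of a
label is itself informative.

\citet{sm-a} extended the comparison to general parametric multiclass models.
Its analytic core is their Theorem~4.2, which states that the rule computed at
$\theta_0+h$ has excess risk
\begin{equation}
R(\theta_0+h)-R^\ast=\tfrac12h^\top H_Rh+o(\|h\|^2),
\label{eq:intro}
\end{equation}
where $H_R$ is a sum of surface integrals over the active pairwise Bayes
faces. Their proof builds tubular coordinates from a gradient flow, expands the
volume element, solves for the displaced boundary, and integrates over the
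strip between the two boundaries. This calculation is valid only away from
multiclass junctions. Shrinking neighbourhoods of the junctions must therefore
be removed and estimated, and the same is done where the faces meet a
truncating sphere. The expansion has since been applied to label acquisition
\citep{sm-b} and extended to general loss matrices \citep{sm-c}. The latter
result again assumes two derivatives, transversal junctions, a transversal
exhaustion and surface integrability.

Similar face integrals occur in semi-discrete optimal transport \citep{kmt}.
The closest result there is the Hessian formula of \citet{gkl}, proved on a
bounded domain by means of flows that are cut off near the junctions.
\citet{sgk} analyse the disagreement between two polyhedral partitions pair by
pair. In statistics and econometrics, integrals over regions with a moving
smooth boundary have been differentiated by \citet{kimpollard}, \citet{cfl}
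and \citet{fhn}. The last of these allows several constraints whose joint
Jacobian has full rank.

Our purpose is to prove \eqref{eq:intro} without following the boundary as it
moves. Let $g_{kl}^0$ be the difference between the true weighted densities of
classes $k$ and $l$, and let $C_0$ and $C_h$ be the Bayes and plug-in rules.
We start from the exact identity
\begin{equation}
R(\theta_0+h)-R^\ast
=\sum_{k\ne l}\int_{\{C_0=k,\;C_h=l\}}g_{kl}^0(y)\,dy .
\label{eq:intro-split}
\end{equation}
In the $(k,l)$ term we replace one coordinate of $y$ by
$t=g_{kl}^0(y)/\|h\|$. This extracts the factor $\|h\|^2$ exactly and leaves a
bounded integrand on a fixed bounded set. Although the active face ends at a
junction, the surface $\{g_{kl}^0=0\}$ continues smoothly through it, so the
same substitution applies there. The other classes enter only through an
indicator, which converges almost everywhere.

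The individual tools are not new. The use of the contrast as a coordinate is
taken from \citet{sm-a}, and the splitting by pairs parallels \citet{sgk}.
Local charts and magnification of a boundary layer are standard in the
literature on moving boundaries cited above; see also \citet{kw}. What we add
is the observation that, applied to \eqref{eq:intro-split}, they treat faces
and junctions in a single limit. Only multivariable calculus and the
convergence theorems of integration are required.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:risk} states the
main theorem and checks that it contains the original one.
Section~\ref{sec:spectral} recovers the criterion for favourable missingness,
and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} assess the
argument. Proofs are collected in the supplementary sections. That of the main
theorem is Supplementary Section~\ref{supp:risk}, which does not depend on the
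others.

\section{Model and efficient information}
\label{sec:model}

Let $Z\in\{1,\ldots,g\}$ be the class of a feature vector $Y$ with common
support $\cY$, a closed subset of $\R^p$. The parameter $\theta$ ranges over a
neighbourhood of its true value $\theta_0\in\R^d$. Write
$r_k(y;\theta)=\pi_kf_k(y;\vartheta_k)$ for the prior-weighted density of
class $k$, and put $p_\theta=\sum_kr_k$ and $\tau_k=r_k/p_\theta$. A
superscript $0$ denotes evaluation at $\theta_0$.

Throughout, each $r_k$ is jointly continuous at the points of
$\cY\times\{\theta_0\}$. This convention is implicit in \citet{sm-a}, whose
Supplementary Section~S3 uses it to confine disagreement to a neighbourhood of
the boundary. Some such condition is unavoidable: a spike of fixed height and
volume $\|h\|$ in $r_l(\cdot\,;\theta_0+h)$, placed inside the region of
another class, could produce excess risk of order $\|h\|$.

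For the application to missing labels, let $M$ indicate that $Z$ is
unobserved. Suppose that $M\perp Z\mid Y$ and
$\Pr(M=1\mid Y)=q(Y;\theta,\xi)\in(0,1)$, where $\xi$ is a nuisance parameter.
Define
\[
S_{Z\mid Y}=\nabla_\theta\log\tau_Z(Y;\theta),\qquad
I_{Z\mid Y}=E(S_{Z\mid Y}S_{Z\mid Y}^\top\mid Y),\qquad
B_{ab}=E\left\{\frac{\nabla_aq\,(\nabla_bq)^\top}{q(1-q)}\right\}
\]
for $a,b\in\{\theta,\xi\}$, and let $A$ be the Fisher information in $(Y,Z)$.
We recall Theorem~2.1 of \citet{sm-a} so that the final comparison is
self-contained.

\begin{proposition}
\label{prop:information}
Suppose that the likelihood is regular, with square-integrable scores, and that
$B_{\xi\xi}$ is nonsingular. The efficient information for $\theta$ in
$(Y,M,(1-M)Z)$ is
\[
J=A-E(qI_{Z\mid Y})+I_M^{\mathrm{eff}},\qquad
I_M^{\mathrm{eff}}
=B_{\theta\theta}-B_{\theta\xi}B_{\xi\xi}^{-1}B_{\xi\theta}\succeq0 .
\]
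\end{proposition}

Supplementary Section~\ref{supp:information} gives the original orthogonality
argument in condensed form.

\section{Quadratic expansion of multiclass excess risk}
\label{sec:risk}

Let $C_h(y)$ maximize $r_k(y;\theta_0+h)$ over $k$, with any measurable rule
for ties. Put $R(\theta_0+h)=\Pr_{\theta_0}\{C_h(Y)\ne Z\}$ and
$R^\ast=R(\theta_0)$. A rule $C$ is correct with probability
$\int r^0_{C(y)}(y)\,dy$, so
\begin{equation}
R(\theta_0+h)-R^\ast=\int_{\cY}\Delta_h(y)\,dy,\qquad
\Delta_h(y)=r^0_{C_0(y)}(y)-r^0_{C_h(y)}(y)\ge0 .
\label{eq:loss}
\end{equation}
For $k\ne l$, set $g_{kl}=r_k-r_l$ and
$b_{kl}(y)=\nabla_\theta g_{kl}(y;\theta_0)$. A gradient without a subscript
is taken in $y$. Surface measure, that is, $(p-1)$-dimensional Hausdorff
measure, is denoted by $S$. For $p=1$ it is counting measure.

\begin{definition}
Let $\cB_{kl}$ be the closed set of $y\in\cY$ at which
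$r_k^0(y)=r_l^0(y)=\max_mr_m^0(y)$. The \emph{active boundary} is
$\cB=\bigcup_{k<l}\cB_{kl}$. The \emph{junction set} $\cT$ consists of the
points at which at least three classes attain the maximum. The \emph{active
face} of the pair $k,l$ is $\cF_{kl}=\cB_{kl}\setminus\cT$.
\end{definition}

We use three conditions.
\begin{enumerate}
\item[(C1)] $\cB$ lies in the interior of $\cY$, and each $r_k$ is
continuously differentiable in $(y,\theta)$ near $\cB\times\{\theta_0\}$.
\item[(C2)] $\nabla g_{kl}^0\ne0$ on $\cB_{kl}$ for all $k\ne l$, and
$S(\cT)=0$.
\item[(C3)] $\eta_L\to0$ as $L\to\infty$, where
\[
\eta_L=\limsup_{h\to0}\,\|h\|^{-2}
\int_{\cY\cap\{\|y\|>L\}}\Delta_h(y)\,dy .
\]
\end{enumerate}

\begin{theorem}
\label{thm:risk}
Assume \textup{(C1)} and \textup{(C2)}. If \textup{(C3)} holds, then the
integrals in
\begin{equation}
H_R=\sum_{k<l}\int_{\cF_{kl}}
\frac{b_{kl}(s)\,b_{kl}(s)^\top}{\|\nabla g_{kl}^0(s)\|}\,dS(s)
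\label{eq:HR}
\end{equation}
converge absolutely, $H_R\succeq0$, and
\begin{equation}
R(\theta_0+h)-R^\ast=\tfrac12h^\top H_Rh+o(\|h\|^2)
\qquad\text{as }h\to0 .
\label{eq:risk}
\end{equation}
In particular, the junctions add nothing at second order. Conversely, absolute
convergence in \eqref{eq:HR} and the expansion \eqref{eq:risk} together imply
\textup{(C3)}.
\end{theorem}

Supplementary Section~\ref{supp:risk} contains the proof.

The hypotheses of Theorem~4.2 of \citet{sm-a} imply (C1)--(C3). That theorem
assumes (C1) with two derivatives. Its tail condition is (C3), which is
automatic when $\cY$ is bounded. It also assumes that $\nabla g_{kl}^0\ne0$ on
$\cF_{kl}$ and that junctions are transversal: where exactly $m\ge3$ classes
attain the maximum, their contrast gradients span a space of dimension $m-1$.
Fix one of these classes, $k$. Since $g_{ij}=g_{kj}-g_{ki}$, the $m-1$
gradients $\nabla g_{kj}^0$ formed with the other tied classes span that space,
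and so are independent. Hence $\nabla g_{kl}^0\ne0$ on all of $\cB_{kl}$.
Moreover, $\cT$ is locally contained in finitely many sets
$\{g_{kl}^0=g_{kj}^0=0\}$ defined by two independent gradients. These are
submanifolds of codimension two, empty if $p=1$, so $S(\cT)=0$. This is (C2).
The other hypotheses of the original theorem are not needed.

The consequence for estimated rules, Corollary~4.3 of \citet{sm-a}, holds
under the same weaker conditions.

\begin{corollary}
\label{cor:risk}
Assume \textup{(C1)--(C3)}. Suppose that
$X_n=\sqrt n(\widehat\theta_n-\theta_0)$ converges in distribution to
$X\sim N(0,V)$ and that $\sup_nE\|X_n\|^{2+\delta}<\infty$ for some
$\delta>0$. Then $n\{R(\widehat\theta_n)-R^\ast\}$ converges in distribution
to $\frac12X^\top H_RX$, and
\[
E\{R(\widehat\theta_n)\}-R^\ast=\frac1{2n}\tr(H_RV)+o(n^{-1}).
\]
\end{corollary}

See Supplementary Section~\ref{supp:consequences} for the proof.

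\section{The criterion for favourable missingness}
\label{sec:spectral}

Suppose that $A$ and $J$ are positive definite, and that the estimators from
the completely and partially classified samples satisfy
Corollary~\ref{cor:risk} with $V=A^{-1}$ and $V=J^{-1}$. The expected risk of
the first minus that of the second is then $\Delta_R/(2n)+o(n^{-1})$, where
\[
\Delta_R=\tr\{H_R(A^{-1}-J^{-1})\}.
\]
Choose a basis $v_1,\ldots,v_d$ with $Jv_j=\lambda_jAv_j$ and
$v_i^\top Av_j=\delta_{ij}$, and put $w_j=v_j^\top H_Rv_j\ge0$. The next
statement is Theorem~5.1 of \citet{sm-a}.

\begin{proposition}
\label{prop:spectral}
We have $\Delta_R=\sum_jw_j(1-\lambda_j^{-1})$. Thus $\Delta_R>0$ exactly when
\[
\sum_{\lambda_j>1}w_j(1-\lambda_j^{-1})
>\sum_{\lambda_j<1}w_j(\lambda_j^{-1}-1).
\]
\end{proposition}

This is simultaneous diagonalization, as in the original paper; the
calculation appears in Supplementary Section~\ref{supp:consequences}.

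\section{Discussion}
\label{sec:discussion}

The original proof approximates the region of disagreement uniformly, which
forces a separate analysis wherever a face ends. Bounded convergence needs only
a crude uniform bound and a limit at almost every point.
Table~\ref{tab:comparison} records the steps that this removes.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of the excess-risk expansion.}
\label{tab:comparison}
\small
\begin{tabular}{p{0.47\textwidth}p{0.43\textwidth}}
\toprule
Original proof & Present proof\\
\midrule
Gradient flow, tubular coordinates and expansion of the volume element
& One substitution with an exact Jacobian\\[3pt]
Displaced boundary with a uniform quadratic remainder
& The sign of one contrast, by the mean value theorem\\[3pt]
Coordinates and volume bounds at each junction stratum; removal and
restoration of the adjacent parts of faces
& A null set is ignored\\[3pt]
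Transversal truncating spheres and estimates along their intersections with
the faces
& A continuous cutoff\\
\bottomrule
\end{tabular}
\end{table}

Condition (C2) admits junctions that transversality excludes. Four equally
probable Gaussian classes in the plane, with means $(\pm1,\pm1)$ and identity
covariance, tie at the origin. Transversality would require three independent
vectors in $\R^2$. Condition (C2) holds, because $\cT=\{0\}$ and
$\nabla g_{kl}^0=r_k^0(\mu_k-\mu_l)\ne0$ on $\cB_{kl}$, where $\mu_k$ is the
mean of class $k$.

The requirement $S(\cT)=0$ cannot simply be omitted. On $\cY=[-1,1]$, take
$\theta_0=0$ and
\[
(r_1,r_2,r_3)=\frac{(2+y,\;2-y,\;2+\theta)}{12+2\theta}.
\]
All the other conditions hold and every active face is empty, so $H_R=0$. For
small $h>0$, however, class~3 is selected on $(-h,h)$, and the excess risk is
$\int_{-h}^h|y|\,dy/12=h^2/12$.

For unbounded supports, (C3) must still be checked for the model at hand, as in
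the original theorem. The converse in Theorem~\ref{thm:risk} shows that no
weaker tail assumption yields the same conclusion. Like the original statement,
ours gives no rate for the remainder.

\section{Conclusion}
\label{sec:conclusion}

Once the excess risk is split by ordered pairs of classes, its quadratic
expansion follows from a change of variable and bounded convergence. Junctions
are negligible because they have no surface measure. The comparison of complete
and informative partial classification therefore rests on an elementary
argument, valid under fewer geometric assumptions than were first imposed.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of the information identity}
\label{supp:information}

\begin{proof}[Proof of Proposition~\ref{prop:information}]
Reveal first $Y$, then $M$, and then $Z$ if $M=0$. The score for
$(\theta,\xi)$ is correspondingly
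\[
\begin{pmatrix}\nabla_\theta\log p_\theta(Y)\\0\end{pmatrix}
+\frac{M-q}{q(1-q)}
\begin{pmatrix}\nabla_\theta q\\ \nabla_\xi q\end{pmatrix}
+(1-M)\begin{pmatrix}S_{Z\mid Y}\\0\end{pmatrix}.
\]
The second term has mean zero given $Y$. The third has mean zero given $(Y,M)$,
because $M\perp Z\mid Y$ and $\sum_k\nabla_\theta\tau_k=0$. The terms are
therefore orthogonal. With $I_Y$ the information in $Y$, their second moments
add to
\[
\begin{pmatrix}I_Y+E\{(1-q)I_{Z\mid Y}\}&0\\0&0\end{pmatrix}
+\begin{pmatrix}B_{\theta\theta}&B_{\theta\xi}\\
B_{\xi\theta}&B_{\xi\xi}\end{pmatrix}.
\]
In the same way, $A=I_Y+E(I_{Z\mid Y})$. Taking the Schur complement of
$B_{\xi\xi}$ gives $J$. Finally, $I_M^{\mathrm{eff}}\succeq0$ because it is a
Schur complement in a covariance matrix.
\end{proof}

\section{Proof of the active-face expansion}
\label{supp:risk}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
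By continuity, for every $s\in\cY$,
\begin{equation}
r_j^0(s)<\max_mr_m^0(s)
\quad\Longrightarrow\quad
C_h(y)\ne j\ \text{ for all $(y,h)$ near $(s,0)$.}
\label{eq:stable}
\end{equation}

\medskip
\noindent\textit{One ordered pair.}
Let $h_n=\eps_nv_n$, where $0<\eps_n\to0$ and the unit vectors $v_n$ converge
to $v$. Fix $k\ne l$, and write $G=g_{kl}$, $b=b_{kl}$ and
\[
E_n=\{y\in\cY:C_0(y)=k,\ C_{h_n}(y)=l\}.
\]
With $a_-=\max(-a,0)$, we claim that for every continuous $\varphi$ of compact
support in $\R^p$,
\begin{equation}
\frac1{\eps_n^2}\int_{E_n}\varphi\,G^0\,dy
\longrightarrow
\frac12\int_{\cF_{kl}}\varphi\,
\frac{\{(b^\top v)_-\}^2}{\|\nabla G^0\|}\,dS,
\label{eq:pair}
\end{equation}
the last integral converging absolutely. Both sides are linear in $\varphi$. By
a finite partition of unity on its support, it suffices to find, around each
$y^\ast\in\R^p$, an open ball $U$ such that the claim holds for $\varphi$
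supported in $U$.

If $y^\ast\notin\cB_{kl}$, then either $y^\ast\notin\cY$ or one of $k,l$ fails
to attain the maximum at $y^\ast$. Since $\cY$ and $\cB_{kl}$ are closed,
\eqref{eq:stable} gives a ball $U$ that misses $\cB_{kl}$ and, for large $n$,
also $E_n$. Both sides of \eqref{eq:pair} then vanish.

If $y^\ast\in\cB_{kl}$, then by (C2) we may order the coordinates so that
$\partial_pG^0(y^\ast)\ne0$. By (C1) and the inverse function theorem, there is
a ball $U\subset\cY$ about $y^\ast$ on which
\[
y\longmapsto(x,u)=\bigl((y_1,\ldots,y_{p-1}),\,G^0(y)\bigr)
\]
is a $C^1$ diffeomorphism onto an open set $W$. Let $\Psi$ be its inverse. (For
$p=1$, the variable $x$ and integration over it are absent.) Take $U$ small
enough that $G$ is $C^1$, with $\|\nabla_\theta G\|\le K$ for some constant
$K$, when $y\in U$ and $\theta$ is near $\theta_0$. The function
$w=(\varphi/|\partial_pG^0|)\circ\Psi$, extended by zero outside $W$, is
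continuous and has compact support.

On $E_n\cap U$ we have $G^0(y)\ge0\ge G(y;\theta_0+h_n)$, and hence
$0\le G^0(y)\le K\eps_n$ for large $n$. The substitution $y=\Psi(x,\eps_nt)$
therefore gives the exact formula
\begin{equation}
\frac1{\eps_n^2}\int_{E_n}\varphi\,G^0\,dy
=\int_{\R^{p-1}}\int_0^K
t\,w(x,\eps_nt)\,\mathbf 1\{\Psi(x,\eps_nt)\in E_n\}\,dt\,dx,
\label{eq:exact}
\end{equation}
where the integrand is zero if $(x,\eps_nt)\notin W$. The integrands are
uniformly bounded and vanish outside a fixed bounded set, so we need only their
limit almost everywhere.

Fix $x$ and $t>0$. If $(x,0)\notin W$, then $w(x,\eps_nt)\to0$. Otherwise
$s_n=\Psi(x,\eps_nt)$ converges to $s=\Psi(x,0)$, and there are three cases.
\begin{enumerate}
\item[(a)] $s\notin\cB_{kl}$. Then $s_n\notin E_n$ for large $n$, by
\eqref{eq:stable}.

\item[(b)] $s\in\cF_{kl}$. By \eqref{eq:stable}, both $C_0(s_n)$ and
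$C_{h_n}(s_n)$ lie in $\{k,l\}$ for large $n$. We have $G^0(s_n)=\eps_nt>0$
and, by the mean value theorem in $\theta$,
\[
G(s_n;\theta_0+h_n)=\eps_n\{t+b(s)^\top v+o(1)\}.
\]
Except at one value of $t$, the indicator in \eqref{eq:exact} thus tends to
$\mathbf 1\{t<-b(s)^\top v\}$.

\item[(c)] $s\in\cB_{kl}\cap\cT$. Such $x$ form a null set, because $S(\cT)=0$
and the surface element of the graph $x\mapsto\Psi(x,0)$ is
\begin{equation}
dS=\frac{\|\nabla G^0\|}{|\partial_pG^0|}\,dx\ \ge\ dx .
\label{eq:graph}
\end{equation}
\end{enumerate}
Since $|b(s)^\top v|\le K$, bounded convergence shows that \eqref{eq:exact}
tends to
\[
\int_{\{x:\ s=\Psi(x,0)\in\cF_{kl}\}}
w(x,0)\int_0^{(b(s)^\top v)_-}t\,dt\,dx .
\]
By \eqref{eq:graph}, this is the right side of \eqref{eq:pair}, and the claim
follows.

\medskip
\noindent\textit{Summation over pairs.}
Let $H(\varphi)$ be the matrix \eqref{eq:HR} with the factor $\varphi(s)$
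inserted in each integral. The loss $\Delta_h$ equals $g_{kl}^0$ on
$\{C_0=k,\,C_h=l\}$ and vanishes where the rules agree. Also $b_{lk}=-b_{kl}$
and $(a_-)^2+\{(-a)_-\}^2=a^2$. Summing \eqref{eq:pair} over ordered pairs
therefore gives
\[
\eps_n^{-2}\int_{\cY}\varphi\,\Delta_{h_n}\,dy
\longrightarrow\tfrac12v^\top H(\varphi)v .
\]
Every sequence of nonzero $h$ tending to zero has a subsequence whose
directions converge. Hence
\begin{equation}
\int_{\cY}\varphi\,\Delta_h\,dy=\tfrac12h^\top H(\varphi)h+o(\|h\|^2).
\label{eq:local}
\end{equation}
If $\cY$ is bounded, taking $\varphi=1$ on $\cY$ proves \eqref{eq:risk}.

\medskip
\noindent\textit{Removal of the cutoff.}
Let $\varphi_L(y)=\min\{1,\max(0,L+1-\|y\|)\}$. For $L'>L$ we have
$0\le\varphi_{L'}-\varphi_L\le\mathbf 1\{\|y\|>L\}$. Applying \eqref{eq:local}
to this difference gives $v^\top H(\varphi_{L'}-\varphi_L)v\le2\eta_L$ for
every unit vector $v$. By monotone convergence as $L'\to\infty$,
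\begin{equation}
0\le v^\top H(1-\varphi_L)v\le2\eta_L .
\label{eq:tail}
\end{equation}
Under (C3), some $\eta_L$ is finite. Taking the coordinate vectors for $v$ then
shows that the integrals in $H_R=H(\varphi_L)+H(1-\varphi_L)$ converge
absolutely. Their integrands are positive semidefinite, so $H_R\succeq0$. For
each fixed $L$, \eqref{eq:loss} and \eqref{eq:local} give
\begin{equation}
\begin{split}
\rho(h)&:=R(\theta_0+h)-R^\ast-\tfrac12h^\top H_Rh\\
&\phantom{:}=\int_{\cY}(1-\varphi_L)\Delta_h\,dy
-\tfrac12h^\top H(1-\varphi_L)h+o(\|h\|^2).
\end{split}
\label{eq:remainder}
\end{equation}
By \eqref{eq:tail} and the definition of $\eta_L$, we obtain
$\limsup_{h\to0}|\rho(h)|/\|h\|^2\le2\eta_L$. Letting $L\to\infty$ proves
\eqref{eq:risk}.

Conversely, suppose that \eqref{eq:HR} converges absolutely and
$\rho(h)=o(\|h\|^2)$. Then \eqref{eq:remainder} still holds and gives
$\eta_{L+1}\le\frac12\|H(1-\varphi_L)\|_{\mathrm{op}}$, which tends to zero by
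dominated convergence.
\end{proof}

\section{Proofs of the expected-risk and spectral formulas}
\label{supp:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
The remainder $\rho$ in \eqref{eq:remainder} is $o(\|h\|^2)$ at zero, and
$|\rho(h)|\le1+\frac12\|H_R\|_{\mathrm{op}}\|h\|^2$ everywhere. For each $a>0$
there is consequently a constant $c_a$ such that
$|\rho(h)|\le a\|h\|^2+c_a\|h\|^{2+\delta}$ for all $h$. Thus
\[
nE|\rho(\widehat\theta_n-\theta_0)|
\le aE\|X_n\|^2+c_an^{-\delta/2}E\|X_n\|^{2+\delta}.
\]
Letting $n\to\infty$ and then $a\to0$ shows that
\[
n\{R(\widehat\theta_n)-R^\ast\}-\tfrac12X_n^\top H_RX_n\longrightarrow0
\quad\text{in }L^1 .
\]
The variables $X_n^\top H_RX_n$ converge in distribution to $X^\top H_RX$ and
are bounded in $L^{1+\delta/2}$, so their means converge to $\tr(H_RV)$. Both
assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
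The matrix $P=(v_1,\ldots,v_d)$ satisfies $P^\top AP=I$ and
$P^\top JP=\operatorname{diag}(\lambda_j)$. Inverting gives
$A^{-1}-J^{-1}=\sum_j(1-\lambda_j^{-1})v_jv_j^\top$. Multiply by $H_R$, take
the trace, and group the terms by sign.
\end{proof}

\end{document}
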